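# Mixing times in singular models: the Gibbs sampler for normal forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The evidence of a singular model is governed by the real log canonical threshold $\lambda$ and its multiplicity $m$. For models in normal form, coordinate ascent variational inference (CAVI) recovers $\lambda$ but can miss $m$. We ask how long the Gibbs sampler, which cycles through the same one-dimensional densities as CAVI, takes to reach the posterior. The answer is decided by the multiplicity. If $m=1$, then $O(\log n)$ sweeps suffice. If $m\ge2$, the rescaled total variation distance converges to a profile that depends on $m$ alone, and the mixing time is $(\log n)^2/(\psi'(\lambda)\sqrt m)$ up to absolute constants, where $\psi'$ is the trigamma function. The power of $m$ comes from the Kardar–Parisi–Zhang exponent $3/2$: under a conjugate prior, the sampler is exactly a log-gamma polymer on a cylinder.

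**Keywords:** Coordinate ascent; Gibbs sampler; Log-gamma polymer; Mixing time; Real log canonical threshold

## 1 Introduction

Consider $n$ independent observations from a member $p(\cdot\mid\xi^\star)$ of a parametric family with prior $\varphi$. Let $K(\xi)$ be the Kullback–Leibler divergence from $p(\cdot\mid\xi^\star)$ to $p(\cdot\mid\xi)$. Replacing the log-likelihood ratio by its mean gives deterministic versions of the posterior and the evidence,
$$\gamma_n(\xi)=\frac{e^{-nK(\xi)}\varphi(\xi)}{\mathcal Z_K(n)},\qquad \mathcal Z_K(n)=\int e^{-nK(\xi)}\varphi(\xi)\,d\xi .$$
In singular models such as mixtures and neural networks, $\gamma_n$ is far from Gaussian. Watanabe (2009) uses resolution of singularities to reduce the integral to *normal forms*, in which $K$ is a monomial, and obtains
$$\log\mathcal Z_K(n)=-\lambda\log n+(m-1)\log\log n+O(1).\tag{1.1}$$
Here $\lambda$ is the real log canonical threshold (RLCT) and $m$ is its multiplicity.

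Bhattacharya, Pati and Plummer (2020) derive (1.1) for normal forms probabilistically, by passing to logarithmic coordinates. They show that mean-field inference recovers the first term. By analysing CAVI in two dimensions, they also show that it can miss the second. Wei and Lau (2023) and Plummer et al. (2025) continue the variational part of this work.

CAVI has a stochastic counterpart. The systematic scan Gibbs sampler draws from the densities over which CAVI averages, so it converges to the exact posterior. In this article we ask what that exactness costs. We prove that the mixing time, counted in sweeps, is $O(\log n)$ when $m=1$, while for $m\ge2$ and large $n$,
$$c\,\frac{(\log n)^2}{\psi'(\lambda)\sqrt m}\le t_{\rm mix}(n)\le C\,\frac{(\log n)^2}{\psi'(\lambda)\sqrt m}.\tag{1.2}$$
The constants are absolute, and the dimension does not appear.

In §2 we show that the sampler converges to $m$ Brownian particles on a circle, each pushed by its predecessor. In §3 we determine how fast this system mixes. A single spacing between particles equilibrates in about $(\log n/m)^2/\psi'(\lambda)$ sweeps, and (1.2) says that the whole system takes $m^{3/2}$ times longer. This is the dynamic exponent of the Kardar–Parisi–Zhang (KPZ) class (Gwa and Spohn, 1992).

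Rates for the Gibbs sampler are well understood for Gaussian and strongly log-concave targets (Roberts and Sahu, 1997; Ascolani et al., 2024). For singular models, Nagata and Watanabe (2008) relate acceptance rates in exchange Monte Carlo to $\lambda$, and Wang and Zhu (2026) express transition times between singular wells through $\lambda$ and $m$. We know of no earlier mixing result for normal forms.

The closest work mathematically is that of Schmid and Sly (2022). They prove that the totally asymmetric exclusion process with $k\le N/2$ particles on a circle of length $N$ mixes in time of order $N^2/\sqrt k$. For fixed $k$, that process has the same Brownian limit as ours, so their theorem anticipates the power of $m$ once the limit in §2 has been identified. Their proof analyses geodesics in last passage percolation. Ours does not use their result, and rests instead on an explicit martingale whose drift is a difference of two polymer growth rates.

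Our results concern the deterministic posterior under the product priors specified below, with the model fixed as $n\to\infty$. We do not treat general analytic prior amplitudes or the stochastic part of the likelihood.

## 2 A diffusion limit for normal form

We write $L=\log n$ and let $\psi$ be the digamma function. Gamma variables have unit rate. If $G\sim\mathrm{Gamma}(\lambda)$, then $\log G$ has mean $\psi(\lambda)$ and variance $\sigma^2:=\psi'(\lambda)$. Non-integer numbers of sweeps are rounded down. In this section constants may depend on the model, but not on $n$ or the starting point.

**Normal-crossing form.** The target is
$$\gamma_n(\xi)\propto\xi^{\rm h}\exp(-n\xi^{2\rm k}),\qquad\xi\in[0,1]^d.\tag{2.1}$$
We assume that every $k_j>0$, since a coordinate with $k_j=0$ is independent of the rest. Put $\lambda_j=(h_j+1)/(2k_j)$ and $\lambda=\min_j\lambda_j$. The sites in $I=\{j:\lambda_j=\lambda\}$ are called *essential*, and $m=|I|$.

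A sweep updates $j=1,\dots,d$ in turn, drawing $\xi_j$ from the density proportional to $u^{h_j}\exp(-\beta u^{2k_j})$ on $[0,1]$, where $\beta=n\prod_{i\ne j}\xi_i^{2k_i}$. CAVI uses the same density with $\beta$ replaced by its expectation. Let $D_n(r)$ be the total variation distance to $\gamma_n$ after $r$ sweeps from the worst starting point, and let $t_{\rm mix}(n)=\min\{r:D_n(r)\le1/4\}$.

**The Brownian ring.** Let $W_1,\dots,W_m$ be independent standard Brownian motions, extended by $W_{j+m}=W_j$. Given a nondecreasing sequence $(x_j)_{j\in\mathbb Z}$ with $x_{j+m}=x_j+1$, set
$$x_j(t)=\sup\Big\{x_i+\sum_{l=i}^{j}\big[W_l(s_l)-W_l(s_{l-1})\big]:\ i\le j,\ 0=s_{i-1}\le s_i\le\dots\le s_j=t\Big\}.\tag{2.2}$$
Appendix A.2 shows that the supremum is finite. Splitting paths at an intermediate time shows that the spacings $z_j(t)=x_j(t)-x_{j-1}(t)$, $1\le j\le m$, form a Markov process on the unit simplex. This is the Brownian model of a closed cycle of queues (Harrison, Williams and Chen, 1990), written in the last passage form of Glynn and Whitt (1991). Let $\mathcal D_m(t)$ be the worst-case total variation distance between the law of $z(t)$ and the uniform law.

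**Theorem 2.1.** *If $m=1$, then $t_{\rm mix}(n)=O(\log n)$. If $m\ge2$, then $\mathcal D_m$ is nonincreasing, and at each of its continuity points $t>0$,*
$$D_n(tL^2/\sigma^2)\longrightarrow\mathcal D_m(t).$$

For example, the target $\exp(-n\xi_1^2\xi_2^4)$ is reached in $O(\log n)$ sweeps, whereas $\exp(-n\xi_1^2\xi_2^2)$ requires order $(\log n)^2$.

### 2.1 The sampler as a growth process

Following Bhattacharya et al., put $Z_j=-2k_j\log\xi_j\ge0$. The target becomes
$$\exp\Big(-\sum_j\lambda_jZ_j-e^{L-\sum_jZ_j}\Big).$$
Number the single-site updates $t=1,2,\dots$. Let $Z^t$ be the value drawn at update $t$, and let $Z^{1-d},\dots,Z^0$ be the initial values. Infinite initial values affect only the first sweep. Define heights by $H_t-H_{t-1}=Z^t$, and set
$$V_t=L-(H_t-H_{t-d}),\qquad a_t=L-(H_{t-1}-H_{t-d}).$$
Thus $V_t$ is the value of $\log(nK)$ after update $t$. If that update is at site $j$, then $Z^t$ has density proportional to
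$$\exp(-\lambda_jz-e^{a_t-z}),\qquad z\ge0.\tag{2.3}$$
Equivalently, $e^{V_t}$ is a $\mathrm{Gamma}(\lambda_j)$ variable conditioned to be at most $e^{a_t}$.

We realise the update as follows. Draw $G_t\sim\mathrm{Gamma}(\lambda_j)$. If $\log G_t\le a_t$, *accept*, and set $Z^t=a_t-\log G_t$ and $E_t=0$. Otherwise *reject*, draw $Z^t$ afresh from (2.3), and set $E_t=Z^t$. In both cases $V_t\le\log G_t$, and
$$\max\{H_{t-1},\,H_{t-d}+L-\log G_t\}\le H_t\le\max\{H_{t-1}+E_t,\,H_{t-d}+L-\log G_t\}.\tag{2.4}$$

Let $t'\le t$ be the most recent essential update, and put $Y_t=H_t-H_{t'}$. The first lemma says that the inessential coordinates soon become small. The three lemmas of this section are proved in Appendix A.

**Lemma 2.1.** *There are $\kappa,C>0$ such that $\mathbb Ee^{\kappa Y_t}\le C$ for all $t\ge CL$. If $V_0=0$ and all inessential $Z_j$ start at zero, this holds for all $t\ge0$. Call the sampler* settled *from these times on. During $O(L^2)$ sweeps of a settled sampler, with probability $1-o(1)$, all the variables $|\log G_t|$, $E_t$, $Y_t$ and $|V_t|$ are at most $(\log L)^3$.*

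Count sweeps from a time at which the sampler is settled. Let $g_l(r)$ be the height at the update of the $l$th essential site in sweep $r$, minus $r(L-\psi(\lambda))$. Let $\eta_l(r)=\psi(\lambda)-\log G_t$ for that update, and put $g_0(r)=g_m(r-1)-L$. By (2.4) and Lemma 2.1, with probability $1-o(1)$,
$$\max\{g_{l-1}(r)-\epsilon,\ g_l(r-1)+\eta_l(r)\}\le g_l(r)\le\max\{g_{l-1}(r)+\epsilon,\ g_l(r-1)+\eta_l(r)+L^{-2}\}\tag{2.5}$$
for a deterministic $\epsilon=o(L)$. The slack $L^{-2}$ is needed only in §3.

**Lemma 2.2.** *Fix $t>0$. Suppose that an array $g$ satisfies (2.5) for all $r\le tL^2/\sigma^2$ with probability $1-o(1)$. Suppose also that $g(0)$ is independent of $\eta$ and that $g(0)/L$ converges in law to an initial condition for (2.2). Then $g(tL^2/\sigma^2)/L\Rightarrow x(t)$. Arrays driven by the same $\eta$ converge jointly to rings driven by the same $W$.*

### 2.2 Convergence in total variation

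Weak convergence is strengthened to total variation by a coupling.

**Lemma 2.3.** *Consider two settled samplers at the end of a sweep. For $\delta=o(L)$ and fixed $\theta>0$, let*
$$\mathcal E=\Big\{\|Z_I-Z_I'\|_\infty\le\delta,\ \min_{j\in I}Z_j\ge\theta L\Big\}.$$
*The samplers can be continued so that they agree after $o(L^2)$ further sweeps with probability at least $\mathbb P(\mathcal E)-o(1)$. If $m=1$, then $O(L)$ sweeps suffice.*

*Proof of Theorem 2.1.* For a settled sampler, $\sum_{j\in I}Z_j=L+o(L)$ with probability $1-o(1)$. When $m=1$, the claim follows by applying Lemma 2.3 with a stationary second copy.

Let $m\ge2$. The target depends on $Z_I$ only through its sum. Under $\gamma_n$, therefore, $Z_I/L$ converges to the uniform law on the simplex. By Lemma 2.2 this law is invariant for $z(t)$, and so $\mathcal D_m$ is nonincreasing.

For any $z$ in the simplex, start the sampler at $Z_I=Lz$ with the other coordinates zero. Lemma 2.2 and the weak lower semicontinuity of total variation give $\liminf D_n(tL^2/\sigma^2)\ge\mathcal D_m(t)$.

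Conversely, fix $0<s<t$ and any sequence of starting points. Let the sampler settle, and pass to a subsequence along which $Z_I/L$ converges in law. After a further $sL^2/\sigma^2$ sweeps, $Z_I/L$ converges to a law within $\mathcal D_m(s)$ of uniform. We can therefore couple the sampler with a stationary copy so that $\|Z_I-Z_I'\|_\infty=o(L)$ with probability at least $1-\mathcal D_m(s)-o(1)$. Apply Lemma 2.3 and let $\theta\downarrow0$. This gives $\limsup D_n(tL^2/\sigma^2)\le\mathcal D_m(s)$. Finally let $s\uparrow t$. ∎

## 3 The mixing time for normal form

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that*
$$\mathcal D_m(t)\le Ce^{-ct\sqrt m}\quad(m\ge2,\ t>0),\qquad\text{and}\qquad\lim_{\theta\downarrow0}\ \inf_{m\ge2}\mathcal D_m(\theta/\sqrt m)=1.$$
*Consequently, (1.2) holds for every normal form (2.1) with $m\ge2$ and all large $n$.*

The last assertion follows from the first two and Theorem 2.1. Since the ring depends only on $m$, we may study it through any convenient sampler that converges to it. From now on $C$ denotes absolute constants. Inequalities are asserted for $n$ large, depending on $m$, $\lambda$ and $\theta$.

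### 3.1 A conjugate prior and the log-gamma polymer

Take $d=m$, and replace the box prior by $\xi^{\rm h}\exp(-\sum_j\xi_j^{2k_j})$ on $(0,\infty)^m$. For $k_j=1$ and $h_j=0$ this describes, up to signs, a scalar linear network of depth $m$ with Gaussian weights. In the variables $u_j=\xi_j^{2k_j}$ the posterior is proportional to
$$\prod_ju_j^{\lambda-1}\exp\Big(-\sum_ju_j-n\prod_ju_j\Big).\tag{3.1}$$
A Gibbs update sets $u_j=G/(1+n\prod_{i\ne j}u_i)$ with $G\sim\mathrm{Gamma}(\lambda)$. If the value drawn at update $t$ is written as $P_{t-1}/P_t$, the sampler becomes linear:
$$P_t=\frac{P_{t-1}+nP_{t-m}}{G_t}.\tag{3.2}$$
This is the log-gamma polymer of Seppäläinen (2012), wound helically on a cylinder. For $m=2$ it is the random continued fraction of Dyson (1953).

In terms of the window $p(t)=(P_{t-m+1},\dots,P_t)$, we have $p(t)=A_{G_t}p(t-1)$, where
$$A_Gp=\big(p_2,\dots,p_m,(p_m+np_1)/G\big).$$
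For all real $x$ and $y$,
$$\max\{x,y\}\le\log(e^x+e^y)\le\max\{x+\log(1+L^2),\ y+L^{-2}\}.$$
Hence $g_l(r)=\log p_l(rm)-r(L-\psi(\lambda))$ satisfies (2.5) with probability $1-o(1)$, and Lemma 2.2 applies.

Two solutions describe nearby states when their $2\times2$ minors are relatively small. To bound these minors, define an operator on positive arrays $y=(y_{ij})_{1\le i<j\le m}$, with the convention $y_{mm}=0$, by
$$(B_Gy)_{ij}=y_{i+1,j+1}\quad(j<m),\qquad(B_Gy)_{im}=\frac{y_{i+1,m}+ny_{1,i+1}}{G}.$$
By the triangle inequality, the property
$$|p_iq_j-p_jq_i|\le y_{ij}\quad\text{for all }i<j\tag{3.3}$$
passes from $(p,q,y)$ to $(A_Gp,A_Gq,B_Gy)$.

We measure vectors relative to a linear profile:
$$\hat p_i=\log p_i-iL/m,\qquad\hat y_{ij}=\log y_{ij}-(i+j)L/m.$$
Let $\operatorname{osc}p=\max\hat p-\min\hat p$, and define $\operatorname{osc}y$ likewise. The natural units of height and of time are
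$$R=L/\sqrt m,\qquad T_0=\sqrt m\,L^2/\sigma^2.$$
Note that $\theta T_0$ updates correspond to time $\theta/\sqrt m$ for the ring. The next three lemmas are proved in Appendix B.

**Lemma 3.1.** *There are a random positive vector $\tilde p$ with $\tilde p_1=1$ and a random positive array $\tilde y$ with $\tilde y_{12}=1$ whose laws are preserved by $A_G$ and $B_G$ respectively, followed by renormalisation. They have the following properties.*

*(i) The growth rates $\mu_1=\mathbb E\log(A_G\tilde p)_1$ and $\mu_2=\mathbb E\log(B_G\tilde y)_{12}$ satisfy*
$$m\mu_1=L-\psi(\lambda)+\frac{(m-1)\sigma^2+o(1)}L,\qquad m\mu_2=2\big(L-\psi(\lambda)\big)+\frac{2(m-2)\sigma^2+o(1)}L.$$

*(ii) The vector $(L^{-1}\log\tilde p_i)_{i=2}^m$ converges in law to the order statistics of $m-1$ uniform variables.*

*(iii) $\mathbb E\operatorname{osc}\tilde p+\mathbb E\operatorname{osc}\tilde y\le CR$.*

By (i), the bound on the minors falls behind the product of two solutions at rate
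$$\Delta:=2\mu_1-\mu_2=\frac{2\sigma^2+o(1)}{mL},\qquad\text{so that}\qquad\Delta T_0=(2+o(1))R.\tag{3.4}$$
It must overcome a roughness of order $R$, and this is the source of the time scale $T_0$.

**Lemma 3.2.** *There are functions $\phi_1$ and $\phi_2$ such that, for all positive $p$ and $y$,*
$$\mathbb E\phi_1(A_Gp)=\phi_1(p)+\mu_1,\qquad\mathbb E\phi_2(B_Gy)=\phi_2(y)+\mu_2,$$
$$|\phi_1(p)-\max\hat p|\le CR,\qquad|\phi_2(y)-\max\hat y|\le CR.$$
*Both $\phi_1(A_Gp)$ and $\phi_2(B_Gy)$ are $1$-Lipschitz functions of $\log G$.*

**Lemma 3.3.** *Let $q(t)=A_{G_t}q(t-1)$, where $q(0)$ is proportional to a copy of $\tilde p$ and independent of the $G_t$. For $T\le\theta T_0$,*
$$\mathbb E\max_{t\le T}\big|\max\hat q(t)-\max\hat q(0)-t\mu_1\big|+\mathbb E\max_{t\le T}\operatorname{osc}q(t)\le CR(1+\sqrt\theta).$$

### 3.2 Proof of Theorem 3.1

Throughout, $T$ is $\theta T_0$ rounded down to a multiple of $m$.

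*Upper bound.* Let $p(0)$ be any positive vector and let $q$ be as in Lemma 3.3. Put $y_{ij}(0)=p_i(0)q_j(0)+p_j(0)q_i(0)$, and drive $p$, $q$ and $y$ by the same $G_t$. Then (3.3) holds at all times. Define
$$\Xi_t=\phi_1(p(t))+\phi_1(q(t))-\phi_2(y(t)).$$
By Lemma 3.2, $\Xi_0\ge-CR$, and $\Xi_t-t\Delta$ is a martingale with increments bounded by $3(|\log G_t|+\mathbb E|\log G|)$.

Let $\Lambda=\theta^{3/4}$, and let $\tau$ be the first time that $\Xi_t\ge\Lambda R$. Since $\mathbb E\max_{t\le T}|\log G_t|=O(\log T)=o(R)$, optional stopping gives
$$\Delta\,\mathbb E(\tau\wedge T)\le(\Lambda+C)R.$$
Combining this with (3.4), Lemma 3.3 and Markov's inequality, we find for $\theta\ge1$ that
$$\mathbb P\Big(\tau\le T,\ \max_{t\le T}\operatorname{osc}q(t)\le\Lambda R/2\Big)\ge1-C\theta^{-1/4}.$$
On this event, consider time $\tau$ and let $j$ maximise $\hat p_j$. By (3.3), for every $l\ne j$,
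$$\Big|1-\frac{p_lq_j}{p_jq_l}\Big|\le\exp\big(\max\hat y-\max\hat p-\min\hat q\big)\le\exp\big(-\Xi_\tau+CR+\operatorname{osc}q\big)\le e^{(C-\Lambda/2)R}.$$
If $\theta$ exceeds an absolute constant, the right side tends to zero. The numbers $\log(p_i/q_i)$ then have range $o(1)$ at time $\tau$. A nonnegative linear map cannot increase this range, so the same is true at time $T$.

Now take $\log p_i(0)=Lx_i$ and apply Lemma 2.2. The ring started at $x$ and a stationary ring have equal spacings at time $\theta/\sqrt m$ with probability at least $1-C\theta^{-1/4}$. Thus $\mathcal D_m(\theta/\sqrt m)\le1/4$ for an absolute constant $\theta$. The standard inequality $\mathcal D_m(jt)\le(2\mathcal D_m(t))^j$ gives the exponential bound.

*Lower bound.* We compare solutions at nearby parameter values, an idea going back to work such as Balázs, Cator and Seppäläinen (2006). Here the parameter is the sample size. Let $\theta\le1$, assume $m\ge(8\theta)^{-2}$, and take $p(0)=(1,\dots,1)$.

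Normalise a stationary solution by $\min\hat q(0)=0$. Then $p(0)\le q(0)$, hence $p(T)\le q(T)$, and Lemma 3.3 gives
$$\mathbb E\big(\max\hat p(T)-T\mu_1\big)_+\le CR.\tag{3.5}$$
Lemma 3.2 gives $\mathbb E\max\hat p(T)\ge T\mu_1-CR$. Therefore
$$\mathbb E\big|\max\hat p(T)-T\mu_1\big|\le CR.\tag{3.6}$$

We next find one coordinate that lies far below the maximum. For fixed $G_1,\dots,G_T$, the coordinate $p_i(T)$ is a polynomial $Q_i(n)$ with nonnegative coefficients. Set
$$\delta=\frac R{16\theta}\le\frac L2,\qquad b=\frac{T(m-1)\sigma^2}{mL^2}\le\theta\sqrt m,\qquad N_i=\frac{T+i}m-b.$$
Choose $i\in\{1,\dots,m\}$ so that $N_i$ is at distance at least $1/4$ from the integers. Splitting the powers of $n$ at $N_i$ gives
$$Q_i(n)\le e^{-\delta(N_i+1/4)}Q_i(ne^{\delta})+e^{\delta(N_i-1/4)}Q_i(ne^{-\delta}).\tag{3.7}$$

Let $\Gamma(L')=T\mu_1(L')+iL'/m$. Applying (3.5) at $L'=L\pm\delta$ shows that $\log Q_i(e^{L'})$ exceeds $\Gamma(L')$ by at most a nonnegative variable of mean at most $CR$. By Lemma 3.1(i),
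$$\Gamma(L\pm\delta)\le\Gamma(L)\pm\delta N_i+2b\delta^2/L+o(L),\qquad 2b\delta^2/L\le\delta/8.$$
Substituting in (3.7) yields $\hat p_i(T)\le T\mu_1-\delta/8+\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta\le CR$. Together with (3.6), this gives
$$\mathbb P\Big(\operatorname{osc}p(T)\ge\frac R{256\,\theta}\Big)\ge1-C\theta.$$

In the limit, $L^{-1}\operatorname{osc}p(T)$ is a continuous function of the spacings. Under the uniform law, this function has mean at most $C/\sqrt m$, by Lemma 3.1. Hence $\mathcal D_m(\theta/\sqrt m)\ge1-C\theta$ whenever $m\ge(8\theta)^{-2}$.

For each of the finitely many remaining $m$, we have $\mathcal D_m(t)\to1$ as $t\downarrow0$, because $z(t)\to z(0)$ and the uniform law has no atoms. Monotonicity of $\mathcal D_m$ completes the proof. ∎

### 3.3 Connections with coordinate ascent and with other scans

**Remark 3.1.** For (3.1), CAVI updates the means by $\bar u_j=\lambda/(1+n\prod_{i\ne j}\bar u_i)$. This is the recursion (3.2) with each $G_t$ replaced by its mean. In this sense CAVI is the same polymer with the disorder removed. The term $(m-1)\log\log n$ in (1.1) is, up to a constant, the log-volume of the simplex across which that disorder moves the Gibbs sampler.

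**Remark 3.2.** The factor $\sqrt m$ depends on scanning in one direction. Take $d=m\ge2$ in (2.1) and use the reversible sweep $1,\dots,m,\dots,1$. One such sweep changes $f=\sum_j(j-1)Z_j$ by
$$V_1+\dots+V_{m-1}-V_m-\dots-V_{2m-2}.$$
In stationarity, each $V_t$ has density proportional to $e^{\lambda v-e^v}(L-v)_+^{m-1}$ and equals $\log G_t$ with probability $1-o(1)$. The mean square change therefore tends to $2(m-1)\sigma^2$, while $\operatorname{Var}f\sim(m-1)L^2/12$. The spectral gap is thus at most $(12+o(1))\sigma^2/L^2$. This scan is slower than (1.2) by a factor of order at least $\sqrt m$.

## A Remaining proofs from Section 2

### A.1 Proof of Lemma 2.1

For $z\ge(a_t)_+$, the function (2.3) lies between $e^{-1-\lambda_jz}$ and $e^{-\lambda_jz}$. Once normalised, it therefore gives mass at most $e^{1-\lambda_jx}$ to $((a_t)_++x,\infty)$. A rejection forces $a_t<\log G_t$. Hence $E_t$ has an exponential tail, uniformly in $n$ and in the past.

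Let $M_t=\mathbb Ee^{\kappa Y_t}$ with $\kappa$ small. We have
$$Z^t\le(a_t)_++|\log G_t|+E_t,\qquad a_t\le L.$$
So $M_t\le Ce^{\kappa dL}$ for $d<t\le2d$. For the special starting points, the relations $a_t=V_{t-1}+Z^{t-d}$ and $V_t\le\log G_t$ give $M_t\le C$ for $t\le2d$.

Consider an inessential update $t>2d$. If it is rejected, then $Y_t=Y_{t-1}+E_t$. If it is accepted, then
$$Y_t-Y_{t-d}=V_{t'}-V_t\le\log G_{t'}-\log G_t.$$
The right side is independent of $Y_{t-d}$ and has mean $\psi(\lambda)-\psi(\lambda_j)<0$. For small $\kappa$ there is therefore $\varrho<1$ such that
$$M_t\le CM_{t-1}+\varrho M_{t-d}.$$
At essential updates $M_t=1$. Induction along each block of consecutive inessential sites gives $M_t\le C(1+e^{\kappa dL-ct})$ in general, and $M_t\le C$ for the special starting points.

A union bound now shows that $|\log G_t|$, $E_t$ and $Y_t$ stay below $(\log L)^2$ with probability $1-o(1)$. It remains to bound $V_t$ from below. An acceptance gives $V_t=\log G_t$, and a rejection gives $V_t\ge V_{t-1}-E_t$. There cannot be $d$ consecutive rejections, since these would give $V_t\ge L-d(\log L)^2>\log G_t$. Thus $|V_t|\le d(\log L)^2$. ∎

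### A.2 Proof of Lemma 2.2

Consider lattice paths that either stay on line $l$ for one sweep and collect $\eta_l(r)$, or jump from line $l-1$ to line $l$. A jump from line $m$ to line $1$ takes one sweep and costs $L$. The value of a path is its initial $g$-value, plus what it collects, minus its costs.

Iterating (2.5) bounds $g_l(r)$ below and above by maxima of these values. In the lower bound each jump is charged an extra $\epsilon$. In the upper bound each jump gains $\epsilon$, and there is an additional error $rL^{-2}$.

By Donsker's theorem and Skorokhod representation, we may assume that $g(0)/L\to x$ and that the rescaled walks converge to $W$ with uniform error $e_n\to0$. Let $\omega$ be a concave modulus of continuity for $W$ on $[0,t]$. In units of $L$, a path with $N$ jumps gains at most
$$(N+1)\{\omega(t/(N+1))+2e_n+\epsilon/L\}$$
and pays at least $N/m-1$. For large $n$, only paths with $N\le N_0(W,x)$ can therefore beat the path without jumps. The same argument applies to (2.2).

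For such paths, moving each jump time by at most $N_0+1$ sweeps converts a continuous path into a lattice path, and conversely. This changes the rescaled value by $o(1)$. Both bounds thus converge to (2.2). The argument applies simultaneously to several arrays. ∎

### A.3 Proof of Lemma 2.3

We may assume $\delta\ge(\log L)^3$. Choose the additive constants in the heights so that $g_m(0)=g'_m(0)$. On $\mathcal E$, outside an event of probability $o(1)$, the differences $b_l=g_l'(0)-g_l(0)$ are $O(\delta)$. Put $r_1=\lceil\delta L\rceil$. We use two phases of $r_1$ sweeps each. If $m=1$, we omit the first phase and take $r_1=\lceil L\rceil$.

*First phase.* The Hellinger affinity between $\log G$ and $\log G+s$ is $\cosh(s/2)^{-\lambda}$. We can therefore couple the two essential noise sequences so that
$$\eta_l'(r)=\eta_l(r)-b_l/r_1\quad\text{for all }l\text{ and all }r\le r_1,$$
with failure probability $O(\delta/\sqrt{r_1})=o(1)$.

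*Second phase.* Use the same $G_t$ at essential sites, and a maximal coupling of the densities (2.3) at inessential sites.

Until an essential update is rejected, the $g_l$ are random walks, and they move by $o(L)$ during the two phases. Each essential update then has
$$a_t=g_l(r-1)-g_{l-1}(r)-Y_{t-1}+O(1)\ge\theta L-o(L).$$
With probability $1-o(1)$, no essential update is rejected in either copy. The essential heights therefore agree from the end of the first phase on.

Now fix a block of consecutive inessential sites. Within it,
$$a_t=V_{t'}+Y_{t-d}-Y_{t-1}\le\log G_{t'}+Y_{t-d}.\tag{A.1}$$
Fix $\ell>0$. Call a pass through the block *favourable* if the $Y$-values from the previous pass are at most $\ell$ in both copies. Two densities (2.3) with parameters at most $2\ell$ overlap in mass at least $e^{-1-2\lambda_j\ell}$. A favourable pass thus makes the entire block agree with conditional probability at least some $c(\ell)>0$. By the equality in (A.1), the block continues to agree afterwards.

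By Lemma 2.1 and Markov's inequality, at least half the passes in the second phase are favourable, except with probability $Ce^{-\kappa\ell}$. Let $n\to\infty$ and then $\ell\to\infty$. Once all blocks and all essential heights agree, so do the two states. ∎

## B Remaining proofs from Section 3

### B.1 Proof of Lemma 3.1

*The law of $\tilde p$.* The density (3.1) is exchangeable and is preserved by a Gibbs update. Integrating out one coordinate gives an invariant law for the ratios of $p$. Its density in logarithmic coordinates is proportional to
$$\Big(1+\frac{p_m}{np_1}\Big)^{-\lambda}\exp\Big(-\sum_{i=2}^m\frac{p_{i-1}}{p_i}\Big).\tag{B.1}$$
Stationarity and (3.2) give
$$m\mu_1=L-\psi(\lambda)+\mathbb E\log\Big(1+\frac{p_m}{np_1}\Big).\tag{B.2}$$

*The law of $\tilde y$.* For $m=2$ we have $B_Gy=ny/G$, and the claims about $\tilde y$ are immediate. Let $m\ge3$. The density below is modelled on the Whittaker measures of Corwin et al. (2014) and the Grassmannian superpotential of Marsh and Rietsch (2020). We verify its invariance directly.

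For $v_1,\dots,v_m\in\mathbb R^2$ write $[i,j]=\det(v_i,v_j)$. Call $v$ positive if $[i,j]>0$ whenever $i<j$. Put
$$v_{m+1}=(v_m-nv_1)/G,\qquad v'=(v_2,\dots,v_{m+1}).$$
Then $G[i,m+1]=[i,m]+n[1,i]$. So $v'$ is positive, and $B_G$ maps the minors of $v$ to those of $v'$. Define
$$F(v)=\sum_{i=2}^{m-1}\frac{[i-1,i+1]}{[i,i+1]}+\frac{[m-1,m]+n[1,m-1]}{n[1,m]},\qquad\chi(v)=\frac{n[1,2]}{n[1,2]+[2,m]},$$
$$\nu(dv)=\frac{dv_1\cdots dv_m}{[1,2][2,3]\cdots[m-1,m][1,m]}.$$
Define $G'$ by
$$G'\chi(v')=G\chi(v)=\frac{n[1,2]}{[2,m+1]}=G-\frac{[2,m]}{[2,m+1]}.\tag{B.3}$$

The last term of $F(v)$ equals $[m-1,m+1]/[m,m+1]$, so it reappears in $F(v')$. Using $[m,m+1]=n[1,m+1]$ and then the Plücker relation, we get
$$\begin{aligned}F(v)+G-F(v')&=\Big(G-\frac{[2,m]}{[2,m+1]}\Big)+\Big(\frac{[1,3]}{[2,3]}-\frac{[1,m+1]}{[2,m+1]}\Big)\\&=\frac{[1,2]}{[2,m+1]}\Big(n+\frac{[3,m+1]}{[2,3]}\Big)=G'.\end{aligned}\tag{B.4}$$

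The map $(v,G)\mapsto(v',G')$ is a bijection on pairs consisting of a positive configuration and a positive number. Indeed, (B.3) recovers $G$, and hence $v_1$. The minors $n[1,i]=G[i,m+1]-[i,m]$ are then positive, because $[i,m]/[i,m+1]$ decreases in $i$ by the Plücker relation.

At fixed $G$ we have $dv_{m+1}=(n/G)^2dv_1$. At fixed $v'$ we have $dG'/G'=[2,m+1]\,dG/(n[1,2])$. Since $[m,m+1]=n[1,m]/G$, it follows that
$$\nu(dv')\,dG'/G'=\nu(dv)\,dG/G.$$
With (B.3) and (B.4), this shows that the map preserves $\chi^\lambda e^{-F}\nu\otimes\mathrm{Gamma}(\lambda)$.

We now factor out $GL_2^+(\mathbb R)$. Write $v=S\bar v$, where $S\in GL_2^+(\mathbb R)$ and
$$\bar v_m=(0,1),\qquad\bar v_i=a_i(1,s_i)\ \ (i<m),\qquad a_{m-1}=1,\quad s_{m-1}=0.$$
Put $b_i=a_i(s_{i+1}-s_i)$ for $i\le m-2$. The minors of $\bar v$ are
$$[i,m]=a_i,\qquad[i,j]=a_ia_j\sum_{l=i}^{j-1}\frac{b_l}{a_l}\quad(j<m).\tag{B.5}$$
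In these coordinates,
$$\nu=\frac{dS}{(\det S)^2}\prod_{i\le m-2}\frac{da_i\,db_i}{a_ib_i}.$$
An update multiplies $S$ on the right by a function of $(\bar v,G)$, which preserves the Haar measure $dS/(\det S)^2$. The following density for $(\log a,\log b)$ is therefore invariant:
$$\Big(1+\frac1{nb_1}\Big)^{-\lambda}\exp\Big(-\sum_{i=2}^{m-1}\frac{a_{i-1}}{a_i}-\sum_{i=2}^{m-2}\frac{b_{i-1}}{b_i}-\sum_{i=1}^{m-2}\frac{b_i}{a_i}-\frac1{na_1}\Big).\tag{B.6}$$
It is integrable, as shown below, and we let $\tilde y_{ij}=[i,j]/[1,2]$.

If $G_1,G_2$ drive two successive updates, (B.3) gives $[m+1,m+2]/[1,2]=n^2/(G_1G_2\chi(v))$. By stationarity,
$$m\mu_2=2\big(L-\psi(\lambda)\big)+\mathbb E\log\Big(1+\frac1{nb_1}\Big).\tag{B.7}$$

*Asymptotics.* In (B.1), use the $N=m-1$ coordinates $x_i=1+L^{-1}\log(p_i/p_m)$. In (B.6), use the $N=2(m-2)$ coordinates $\alpha_i=1+L^{-1}\log a_i$ and $\beta_i=1+L^{-1}\log b_i$, with $x_1=\beta_1$. Both densities take the form
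$$(1+e^{-Lx_1})^{-\lambda}\prod_\ell\exp\big(-e^{L\ell(x)}\big)$$
for a finite set of affine functions $\ell$. The polytope $\mathcal O=\{x_1\ge0,\ \ell\le0\text{ for all }\ell\}$ is
$$\{0\le x_1\le\dots\le x_{m-1}\le1\}$$
in the first case. In the second it is
$$\{0\le\beta_1\le\dots\le\beta_{m-2},\quad\alpha_1\le\dots\le\alpha_{m-2}\le1,\quad\beta_i\le\alpha_i\text{ for all }i\}.$$
For $L\ge1$ the density is dominated by $\exp(-\lambda(x_1)_--\sum_\ell\ell(x)_+)$, which decays exponentially. So the laws converge, with all moments, to the uniform law on $\mathcal O$. This proves (ii).

In both cases the slice of $\mathcal O$ at $x_1=u$ is a copy of the facet $\{x_1=0\}$ scaled by $1-u$. The volume of that facet is thus $N\operatorname{vol}\mathcal O$. Substitute $s=Lx_1$. The integral over the other coordinates is $O((1+|s|)^{N-1})$ and converges to the volume of the facet. By dominated convergence,
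$$L\,\mathbb E\log(1+e^{-Lx_1})\to N\int_{\mathbb R}\frac{\log(1+e^{-s})}{(1+e^{-s})^{\lambda}}\,ds=N\int_0^1\frac{-u^{\lambda-1}\log u}{1-u}\,du=N\sigma^2.$$
With (B.2) and (B.7), this proves (i).

For (iii), the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\max_i|U_{(i)}-i/N|\le C/\sqrt N$ for $N$ uniform order statistics. This handles $\tilde p$.

A uniform point of the second polytope consists of $2(m-2)$ uniform order statistics, assigned to the rows $\beta$ and $\alpha$ by an independent uniform Dyck path. The ranks of $\alpha_i$ and $\beta_i$ differ from $2i$ by at most the height of the path. The mean height is $O(\sqrt m)$ (de Bruijn, Knuth and Rice, 1972). Hence
$$\mathbb E\max_i\big(|\alpha_i-i/m|+|\beta_i-i/m|\big)\le C/\sqrt m.$$
By (B.5), for large $n$ we get $\mathbb E\max_{i<j}|L^{-1}\log[i,j]+2-(i+j)/m|\le C/\sqrt m$. This handles $\tilde y$. ∎

### B.2 Proof of Lemma 3.2

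Define the symmetric bilinear forms
$$\langle p,q\rangle=p_mq_m+n\sum_{i=1}^mp_iq_{m+1-i},$$
$$\langle y,z\rangle=\sum_{i=2}^{m-1}y_{im}z_{m+1-i,m}+n\sum_{i<j}y_{ij}z_{m+1-j,m+1-i}.$$
Writing $i^*=m+2-i$, we have
$$\langle A_Gp,q\rangle=\frac{(p_m+np_1)(q_m+nq_1)}G+n\sum_{i=2}^mp_iq_{i^*},\tag{B.8}$$
$$\langle B_Gy,z\rangle=\frac1G\sum_{i=2}^m(y_{im}+ny_{1i})(z_{i^*m}+nz_{1i^*})+n\sum_{2\le i<j\le m}y_{ij}z_{j^*i^*}.$$
Both expressions are symmetric, so $A_G$ and $B_G$ are self-adjoint for these forms. Following the usual construction for products of random matrices, put
$$\phi_1(p)=\mathbb E\log\langle p,\tilde p\rangle-2L,\qquad\phi_2(y)=\mathbb E\log\langle y,\tilde y\rangle-3L.$$
The identities for the means follow by moving the operator onto $\tilde p$ or $\tilde y$ and using invariance. The Lipschitz property is visible in the two displayed formulas.

The logarithm of $np_i\tilde p_{m+1-i}$ is within $\operatorname{osc}\tilde p$ of $\hat p_i+2L$. The logarithm of $p_m\tilde p_m$ is at most $\hat p_m+2L+\operatorname{osc}\tilde p$. Therefore
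$$|\phi_1(p)-\max\hat p|\le\mathbb E\operatorname{osc}\tilde p+\log(m+1)\le CR.$$
Likewise, each term in the second sum of $\langle y,\tilde y\rangle$ has logarithm within $\operatorname{osc}\tilde y+L/m$ of $\hat y_{ij}+3L$. The terms in the first sum obey the same upper bound. This gives the estimate for $\phi_2$. ∎

### B.3 Proof of Lemma 3.3

The martingale $\phi_1(q(t))-t\mu_1$ has stationary increments, with variance
$$v_n=\tfrac12\,\mathbb E\big[\phi_1(A_Gq)-\phi_1(A_{G'}q)\big]^2,$$
where now $G$ and $G'$ are independent and $q$ is a copy of $\tilde p$. We evaluate this with three independent profiles, as Dunlap, Gu and Komorowski (2023) do for the KPZ equation.

By (B.8), $\langle A_Gq,\tilde p\rangle=a/G+b$ with $a,b$ free of $G$. By Lemma 3.1(ii),
$$L^{-1}\log(a/b)\Rightarrow\min_{i\le m-1}\big(U'_{(i)}-U_{(i)}\big),$$
where $U$ and $U'$ are independent uniform samples arising from $q$ and from the reflection of $\tilde p$. The limit is nonzero almost surely. The difference $\log(a/G+b)-\log(a/G'+b)$ is bounded by $|\log(G'/G)|$. It tends to $\log(G'/G)$ when the limit above is positive, and to zero otherwise.

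Write the square in $v_n$ using two independent copies of $\tilde p$. Dominated convergence gives
$$v_n\to\sigma^2\,\mathbb P\big(U_{(i)}<\min\{U'_{(i)},U''_{(i)}\}\text{ for all }i\le m-1\big).$$

Kreweras (1965) counted the words with $N$ copies of each of three letters in which every prefix contains the first letter at least as often as each of the other two. Their number is
$$\frac{4^N}{(N+1)(2N+1)}\binom{3N}N.$$
Take $N=m-1$ and divide by the total number of words, $(3N)!/(N!)^3$. The probability above equals
$$\frac{4^{m-1}}{m(2m-1)\binom{2m-2}{m-1}}\le Cm^{-3/2}.$$
Hence $Tv_n\le C\theta R^2$. Doob's inequality and Lemma 3.2 now bound the first term in the statement.

For the second term we reverse time. A single Gibbs update is reversible and (3.1) is exchangeable. The stationary sequence of sampled values therefore has the same law when read backwards. So $(1/P_{-t})$ has, up to a common factor, the law of $(P_t)$.

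This reversal exchanges $\max\hat q$ with $-\min\hat q$, up to a constant. Applying the first bound to the reversed sequence, and using the triangle inequality, gives
$$\mathbb E\max_{t\le T}\big|\min\hat q(t)-\min\hat q(0)-t\mu_1\big|\le CR(1+\sqrt\theta).$$
Combining the bounds for the maximum and the minimum with Lemma 3.1(iii) completes the proof. ∎
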